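\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{mathrsfs,amssymb,amsmath,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Retr}{Re\,tr}
\DeclareMathOperator{\conv}{conv}
\newcommand{\Ad}{A^{\dagger}}
\newcommand{\Bd}{B^{\dagger}}
\newcommand{\ts}{\widetilde{\sigma}}
\newcommand{\tS}{\widetilde{\Sigma}}
\newcommand{\nF}[1]{\|#1\|_{F}^{2}}
\newcommand{\nS}[1]{\|#1\|_{2}^{2}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
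\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{On optimal perturbation bounds for the Moore--Penrose inverse under the Frobenius norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ and $B=A+E$ be nonzero complex matrices of arbitrary ranks. We determine, in closed form, all values that $\|\Bd-\Ad\|_{F}$ can take when $\|E\|_{F}$ and the singular values of $A$ and $B$ are prescribed. When the principal angles between the column spaces and between the row spaces are prescribed as well, we find all sharp linear inequalities between $\nF{E}$ and $\nF{\Bd-\Ad}$, and we find the exact maximum of $\|\Bd-\Ad\|_{F}$ if $\|\Ad\|_{2}\|E\|_{F}\leq 1$. We also replace the main estimate of X.~Xu by a two-sided estimate that is optimal for its data: the singular values, the principal angles, and two projected norms of $E$. The new upper bound is strictly smaller than Xu's unless his is an equality.
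\end{abstract}

\section{Introduction}

We write $\mathbb{C}^{m\times n}_{r}$ for the set of complex $m\times n$ matrices of rank $r$, and $\mathscr{U}_{n}$ for the unitary group of order $n$. The conjugate transpose of a matrix $M$ is $M^{\ast}$, and its spectral and Frobenius norms are $\|M\|_{2}$ and $\|M\|_{F}$. The Moore--Penrose (MP) inverse $M^{\dagger}$ is the only matrix for which $MM^{\dagger}M=M$, $M^{\dagger}MM^{\dagger}=M^{\dagger}$, and both $MM^{\dagger}$ and $M^{\dagger}M$ are Hermitian~\cite{Penrose}. It is the solution operator of the minimum norm least squares problem, so its sensitivity to errors in $M$ is a basic question of matrix computation.

Let $A\in\mathbb{C}^{m\times n}_{r}$ and $B=A+E\in\mathbb{C}^{m\times n}_{s}$ be nonzero. Improving the constants of Wedin~\cite{Wedin}, Meng and Zheng~\cite{Meng} proved that
\begin{align}
&\|\Bd-\Ad\|_{F}\leq\max\big\{\nS{\Ad},\nS{\Bd}\big\}\|E\|_{F},\label{MZ1}\\
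&\|\Bd-\Ad\|_{F}\leq\|\Ad\|_{2}\|\Bd\|_{2}\|E\|_{F}\qquad\text{if } s=r.\label{MZ2}
\end{align}
Li et al.~\cite[Theorem~3.1]{Li} strengthened~\eqref{MZ1} to
\begin{equation}\label{Li}
\begin{split}
\nF{\Bd-\Ad}&\leq\max\big\{\|\Ad\|_{2}^{4},\|\Bd\|_{2}^{4}\big\}\nF{E}\\
&\quad-\frac{\nF{\Ad E\Bd}+\nF{\Bd E\Ad}}{2}\bigg(\max\bigg\{\frac{\nS{\Ad}}{\nS{\Bd}},\frac{\nS{\Bd}}{\nS{\Ad}}\bigg\}-1\bigg).
\end{split}
\end{equation}
The strongest estimate of this type known to us is due to X.~Xu~\cite[Theorem~3.2]{Xu}. It can be written as
\begin{equation}\label{Xu}
\nF{\Bd-\Ad}\leq\min\big\{\alpha_{1}+\nF{\Bd E\Ad},\ \alpha_{2}+\nF{\Ad E\Bd}\big\},
\end{equation}
where
\begin{align*}
\alpha_{1}&:=\nS{\Ad}\nF{\Ad E(I-\Bd B)}+\nS{\Bd}\nF{(I-A\Ad)E\Bd},\\
\alpha_{2}&:=\nS{\Ad}\nF{(I-B\Bd)E\Ad}+\nS{\Bd}\nF{\Bd E(I-\Ad A)}.
\end{align*}
It implies \eqref{MZ1}--\eqref{Li} and all the other bounds involving $E$ in~\cite{Xu}.

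Even so, \eqref{Xu} can be too large by an arbitrary factor for small perturbations. Take
\begin{equation}\label{Ex1}
A=\begin{pmatrix}1&0\\0&\tau\\0&0\end{pmatrix},\qquad
B=\begin{pmatrix}\cos\omega&0\\0&\tau\\\sin\omega&0\end{pmatrix},\qquad 0<\tau<1,\quad 0<\omega<\frac{\pi}{2}.
\end{equation}
Here $\nF{\Bd-\Ad}=\sin^{2}\omega+(1-\cos\omega)^{2}$, whereas~\eqref{Xu} gives $\tau^{-2}\sin^{2}\omega+(1-\cos\omega)^{2}$. The ratio tends to $\tau^{-2}$ as $\omega\to0$. The loss occurs because $\alpha_{1}$ and $\alpha_{2}$ weight every direction by the smallest positive singular value.

This leads us to ask for the best possible bounds when all singular values are taken into account. We prove the following results, in which the ranks are arbitrary.
\begin{itemize}
\item For prescribed singular values, the pairs $\big(\nF{E},\nF{\Bd-\Ad}\big)$ fill an explicit convex polygon (Theorem~\ref{thm:range}). This gives the optimal upper and lower bounds for every value of $\|E\|_{F}$.
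\item If the principal angles are also prescribed, we determine the convex hull of these pairs. We also find the exact maximum of $\|\Bd-\Ad\|_{F}$ for given $\|E\|_{F}$, provided that $\|\Ad\|_{2}\|E\|_{F}\leq1$ or $\|\Bd\|_{2}\|E\|_{F}\leq1$ (Theorem~\ref{thm:angles}).
\item We replace $\alpha_{1}$ and $\alpha_{2}$ by the optimal functions of the singular values, the principal angles, and two projected norms of $E$, and we give matching lower bounds (Theorem~\ref{thm:Xu}). This improves~\eqref{Xu} strictly whenever~\eqref{Xu} is not an equality, and so does a simpler version involving norms only (Corollary~\ref{cor:Xu}).
\item The equal-rank estimates~\eqref{MZ2} and~\cite[Theorem~3.3]{Xu} extend to all ranks at the cost of one additive term (Theorem~\ref{thm:rank}). In particular,
\begin{equation}\label{simple}
\nF{\Bd-\Ad}\leq\nS{\Ad}\nS{\Bd}\nF{E}+(s-r)\big(\nS{\Bd}-\nS{\Ad}\big),
\end{equation}
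and this bound never exceeds the one in~\eqref{Li}.
\end{itemize}
All inequalities apply to real matrices, but the statements on attainment refer to complex matrices.

Closest in spirit is the work of Z.~Xu and Zhang~\cite{XZ}, who found sharp Frobenius norm constants for the polar factors in terms of all singular values. Their extremal configurations match the large singular values with each other and the small ones with each other, with opposite signs, and ours do the same. Their proofs use doubly substochastic matrices, as do the Lipschitz estimates in~\cite{ACP}. To handle the principal angles we prove instead a trace inequality (Lemma~\ref{lem:trace}) for an operator of Corach--Porta--Recht type; see~\cite{CMS} for such operators. This inequality is a multiplicative relative of the commutator inequalities of Massey, Stojanoff, and Z\'arate~\cite{MSZ}.

Section~\ref{sec:pre} contains the identities and trace inequalities that we need. The perturbation bounds are proved and compared with earlier ones in Section~\ref{sec:main}.

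\section{Preliminaries}\label{sec:pre}

For a real vector $x$, let $x^{\downarrow}$ and $x^{\uparrow}$ be its nonincreasing and nonincreasingly reversed (that is, nondecreasing) rearrangements. We write $x\prec_{w}y$ if $\sum_{i\leq k}x_{i}^{\downarrow}\leq\sum_{i\leq k}y_{i}^{\downarrow}$ for all $k$, and $x\prec y$ if in addition the total sums agree. The singular values of $M$ are $\sigma_{1}(M)\geq\sigma_{2}(M)\geq\cdots$, and $\|M\|_{(k)}=\sum_{i\leq k}\sigma_{i}(M)$ is the Ky Fan norm. The following facts are classical; see~\cite{Bhatia,MOA}.

\begin{lemma}\label{lem:classical}
{\rm (i)} {\rm(von Neumann)} If $M,N$ have the same size, then $|\tr(MN^{\ast})|\leq\sum_{i}\sigma_{i}(M)\sigma_{i}(N)$.

{\rm (ii)} {\rm(Horn)} If $M,N\in\mathbb{C}^{k\times k}$ are nonsingular, then $\big(\log\sigma_{i}(MN)\big)_{i}\prec\big(\log(\sigma_{i}(M)\sigma_{i}(N))\big)_{i}$.

{\rm (iii)} If $x\prec y$ and $g:\mathbb{R}\to\mathbb{R}$ is convex, then $(g(x_{i}))_{i}\prec_{w}(g(y_{i}))_{i}$.

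{\rm (iv)} {\rm(Schur--Horn)} If $M\in\mathbb{C}^{k\times k}$ is Hermitian, then the diagonals of the matrices $W^{\ast}MW$, $W\in\mathscr{U}_{k}$, fill the convex hull of the permutations of the eigenvalue vector of $M$.
\end{lemma}

Since $A$ and $B$ may be interchanged, \emph{we assume that $1\leq r\leq s$ unless stated otherwise}, and we put $d=s-r$. Let
\[
A=U\Sigma V^{\ast},\qquad B=\widetilde{U}\tS\widetilde{V}^{\ast}
\]
be compact singular value decompositions (SVDs). Thus $U,V,\widetilde{U},\widetilde{V}$ have orthonormal columns, and $\Sigma=\diag(\sigma_{1},\ldots,\sigma_{r})$ and $\tS=\diag(\ts_{1},\ldots,\ts_{s})$ have positive nonincreasing diagonals. Define the $s\times r$ matrices
\[
G:=\widetilde{U}^{\ast}U,\qquad H:=\widetilde{V}^{\ast}V.
\]
Their singular values are $\cos\theta_{1}\geq\cdots\geq\cos\theta_{r}$ and $\cos\varphi_{1}\geq\cdots\geq\cos\varphi_{r}$, where $\theta_{i},\varphi_{i}\in[0,\pi/2]$ are the principal angles between the column spaces and between the row spaces of $A$ and $B$, respectively. We set $\theta_{i}=\varphi_{i}=\pi/2$ for $r<i\leq s$.

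For $1\leq i\leq r$, let
\[
\xi_{i}:=\sigma_{i}\ts_{i},\qquad \eta_{i}:=\sigma_{i}\ts_{i+d},\qquad \rho_{i}:=\frac{1}{\xi_{i}\eta_{i}}.
\]
Then $\xi_{i}\geq\eta_{i}$ and $\rho_{1}\leq\cdots\leq\rho_{r}$. We also put $F:=\nF{A}+\nF{B}$, $\widehat{F}:=\nF{\Ad}+\nF{\Bd}$, and
\begin{align*}
\Delta&:=\sum_{i=1}^{r}(\sigma_{i}-\ts_{i})^{2}+\sum_{i=r+1}^{s}\ts_{i}^{2}=F-2\sum_{i=1}^{r}\xi_{i},\\
\widehat{\Delta}&:=\sum_{i=1}^{r}\Big(\frac{1}{\sigma_{i}}-\frac{1}{\ts_{i}}\Big)^{2}+\sum_{i=r+1}^{s}\frac{1}{\ts_{i}^{2}}=\widehat{F}-2\sum_{i=1}^{r}\frac{1}{\xi_{i}}.
\end{align*}
Finally, for $X,Y\in\mathbb{C}^{s\times r}$, let
\[
\bz(X,Y):=\Big(\Retr\big(\tS X\Sigma Y^{\ast}\big),\ \Retr\big(\tS^{-1}X\Sigma^{-1}Y^{\ast}\big)\Big)\in\mathbb{R}^{2}.
\]
The identity~\eqref{id2} below is that of~\cite[Lemma~2.2]{Xu} in our notation.

\begin{lemma}\label{lem:id}
For arbitrary $r,s\geq1$, we have
\begin{gather}
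\big(\nF{E},\nF{\Bd-\Ad}\big)=(F,\widehat{F})-2\bz(G,H),\label{id1}\\
\nF{\Bd-\Ad}-\nF{\Bd E\Ad}=\tr\big(\tS^{-2}(I-GG^{\ast})\big)+\tr\big(\Sigma^{-2}(I-H^{\ast}H)\big),\label{id2}\\
\nF{(I-A\Ad)E}=\tr\big(\tS^{2}(I-GG^{\ast})\big),\qquad\nF{(I-A\Ad)E\Bd}=\tr(I-GG^{\ast}),\label{id3}\\
\nF{E(I-\Bd B)}=\tr\big(\Sigma^{2}(I-H^{\ast}H)\big),\qquad\nF{\Ad E(I-\Bd B)}=\tr(I-H^{\ast}H).\label{id4}
\end{gather}
\end{lemma}

\begin{proof}
Expanding the squares, with $\Ad=V\Sigma^{-1}U^{\ast}$ and $\Bd=\widetilde{V}\tS^{-1}\widetilde{U}^{\ast}$, gives~\eqref{id1}. Since $\Bd E\Ad=\widetilde{V}(H\Sigma^{-1}-\tS^{-1}G)U^{\ast}$, we have
\[
\nF{\Bd E\Ad}=\tr(\Sigma^{-2}H^{\ast}H)+\tr(\tS^{-2}GG^{\ast})-2\Retr(\tS^{-1}G\Sigma^{-1}H^{\ast}).
\]
Subtracting this from the second component of~\eqref{id1} gives~\eqref{id2}. The last two lines follow from $(I-A\Ad)E=(I-UU^{\ast})\widetilde{U}\tS\widetilde{V}^{\ast}$ and $E(I-\Bd B)=-U\Sigma V^{\ast}(I-\widetilde{V}\widetilde{V}^{\ast})$.
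\end{proof}

Optimality will be expressed by means of two classes. Let $\mathscr{S}(A,B)$ consist of all pairs $(A',B')$ of complex $m\times n$ matrices such that $A'$ has the singular values of $A$ and $B'$ has those of $B$. Let $\mathscr{T}(A,B)\subseteq\mathscr{S}(A,B)$ consist of the pairs for which, moreover, $A'$ has the column and row spaces of $A$, and $B'$ has those of $B$. All pairs in $\mathscr{T}(A,B)$ have the same principal angles.

\begin{lemma}\label{lem:real}
Let $G',H'\in\mathbb{C}^{s\times r}$ have the same singular values as $G,H$, respectively. Then some pair in $\mathscr{T}(A,B)$ has compact SVDs that yield $G',H'$ in place of $G,H$.
\end{lemma}

\begin{proof}
Write $G'=P_{1}^{\ast}GQ_{1}$ and $H'=P_{2}^{\ast}HQ_{2}$ with $P_{1},P_{2}\in\mathscr{U}_{s}$ and $Q_{1},Q_{2}\in\mathscr{U}_{r}$. Take $A'=(UQ_{1})\Sigma(VQ_{2})^{\ast}$ and $B'=(\widetilde{U}P_{1})\tS(\widetilde{V}P_{2})^{\ast}$.
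\end{proof}

Von Neumann's inequality controls each component of $\bz(X,Y)$ separately. The next lemma, our main tool, controls them jointly. For $\lambda,\mu\in\mathbb{R}$, define
\begin{equation}\label{w}
f(z):=\Big|\lambda z+\frac{\mu}{z}\Big|\quad(z>0),\qquad w_{i}:=\max\{f(\xi_{i}),f(\eta_{i})\}\quad(1\leq i\leq r).
\end{equation}
Which term gives the maximum can be read off from
\begin{equation}\label{which}
f(\xi_{i})^{2}-f(\eta_{i})^{2}=(\xi_{i}^{2}-\eta_{i}^{2})(\lambda^{2}-\mu^{2}\rho_{i}^{2}).
\end{equation}

\begin{lemma}\label{lem:trace}
Let $x_{1}\geq\cdots\geq x_{r}\geq0$ and $y_{1}\geq\cdots\geq y_{r}\geq0$. As $X,Y\in\mathbb{C}^{s\times r}$ range over the matrices with singular values $(x_{i})$ and $(y_{i})$, respectively,
\begin{equation}\label{trace}
\max_{X,Y}\ (\lambda,\mu)\cdot\bz(X,Y)=\sum_{i=1}^{r}w_{i}^{\downarrow}x_{i}y_{i}.
\end{equation}
\end{lemma}

\begin{proof}
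Let $\Phi(X):=\lambda\tS X\Sigma+\mu\tS^{-1}X\Sigma^{-1}$, so that $(\lambda,\mu)\cdot\bz(X,Y)=\Retr(\Phi(X)Y^{\ast})$. The function $t\mapsto f(e^{t})$ is convex. Indeed, it equals $|\lambda|e^{t}+|\mu|e^{-t}$ if $\lambda\mu\geq0$, and it is a positive multiple of $|\sinh(t-t_{0})|$ for some $t_{0}$ if $\lambda\mu<0$.

\emph{Step 1.} We claim that
\begin{equation}\label{KyFan}
\|\Phi(X)\|_{(k)}\leq\sum_{i=1}^{k}w_{i}^{\downarrow}\qquad\text{whenever }\|X\|_{2}\leq1\text{ and }1\leq k\leq r.
\end{equation}
Writing each singular value of $X$ as $\frac12(e^{\mathrm{i}\omega}+e^{-\mathrm{i}\omega})$ shows that $X$ is the average of two matrices with orthonormal columns. We may therefore assume that $X^{\ast}X=I$.

Choose $j$ with $w_{j}=\min_{i}w_{i}$, and insert $d$ further copies of $\sigma_{j}$ into $\Sigma$:
\[
\Sigma'=\diag(\sigma'_{1},\ldots,\sigma'_{s}):=\diag(\sigma_{1},\ldots,\sigma_{j-1},\underbrace{\sigma_{j},\ldots,\sigma_{j}}_{d+1},\sigma_{j+1},\ldots,\sigma_{r}).
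\]
Let $J$ be the $s\times r$ matrix whose columns are the coordinate vectors $\be_{1},\ldots,\be_{j},\be_{j+d+1},\ldots,\be_{s}$. Then $J\Sigma=\Sigma'J$, and $X=WJ$ for some $W\in\mathscr{U}_{s}$. With $Z:=\tS W\Sigma'$, we have $(Z^{\ast})^{-1}=\tS^{-1}W(\Sigma')^{-1}$, and hence
\[
\Phi(X)=\big(\lambda Z+\mu(Z^{\ast})^{-1}\big)J.
\]
An SVD of $Z$ shows that the singular values of $\lambda Z+\mu(Z^{\ast})^{-1}$ are the numbers $f(\sigma_{i}(Z))$. By Lemma~\ref{lem:classical}(ii) and~(iii),
\[
\big(f(\sigma_{i}(Z))\big)_{i=1}^{s}\prec_{w}\big(f(\ts_{i}\sigma'_{i})\big)_{i=1}^{s}.
\]
The products $\ts_{i}\sigma'_{i}$ are $\xi_{1},\ldots,\xi_{j-1}$, then $d+1$ numbers in $[\eta_{j},\xi_{j}]$, and then $\eta_{j+1},\ldots,\eta_{r}$. By the convexity of $f(e^{t})$, we have $f\leq w_{j}$ on $[\eta_{j},\xi_{j}]$. So the vector $(f(\ts_{i}\sigma'_{i}))_{i}$ is bounded entrywise by the vector obtained from $w$ by inserting $d$ further copies of its smallest entry $w_{j}$. This insertion does not change the sum of the $k\leq r$ largest entries. Since $\|J\|_{2}=1$, \eqref{KyFan} follows.

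\emph{Step 2.} Put $x_{r+1}=y_{r+1}=0$. Using SVDs, write
\[
X=\sum_{k=1}^{r}(x_{k}-x_{k+1})X_{k},\qquad Y=\sum_{l=1}^{r}(y_{l}-y_{l+1})Y_{l},
\]
where $X_{k}$ and $Y_{l}$ are partial isometries of ranks $k$ and $l$. Note that $\Retr(\Phi(X_{k})Y_{l}^{\ast})=\Retr(\Phi(Y_{l})X_{k}^{\ast})$. By Lemma~\ref{lem:classical}(i) and~\eqref{KyFan}, this number is at most
\[
\min\big\{\|\Phi(X_{k})\|_{(l)},\|\Phi(Y_{l})\|_{(k)}\big\}\leq\sum_{i\leq\min\{k,l\}}w_{i}^{\downarrow}.
\]
Summing over $k$ and $l$, we obtain
\[
\Retr(\Phi(X)Y^{\ast})\leq\sum_{i=1}^{r}w_{i}^{\downarrow}\sum_{k\geq i}(x_{k}-x_{k+1})\sum_{l\geq i}(y_{l}-y_{l+1})=\sum_{i=1}^{r}w_{i}^{\downarrow}x_{i}y_{i}.
\]

\emph{Step 3.} Let $p(i)=i$ if $|\mu|\rho_{i}\leq|\lambda|$, and $p(i)=i+d$ otherwise. Since $\rho_{i}$ is nondecreasing, $p$ is injective, and $w_{i}=f(\sigma_{i}\ts_{p(i)})$ by~\eqref{which}. Choose a permutation $q$ with $w_{i}=w^{\downarrow}_{q(i)}$. Let the $i$th columns of $X$ and $Y$ be $x_{q(i)}\be_{p(i)}$ and $\pm y_{q(i)}\be_{p(i)}$, where the sign is that of $\lambda\sigma_{i}\ts_{p(i)}+\mu/(\sigma_{i}\ts_{p(i)})$ (either sign if this vanishes). These matrices have the required singular values and attain the bound.
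\end{proof}

Our last lemma serves to estimate the traces in~\eqref{id2}. Let $Z=\diag(z_{1},\ldots,z_{k})$ with $z_{1}\geq\cdots\geq z_{k}>0$, let $0\leq\omega_{1}\leq\cdots\leq\omega_{k}\leq\pi/2$, and let $t\in\mathbb{R}$. Put $N:=\{(z_{i}z_{j})^{-2}:1\leq i,j\leq k\}$ and $h(\nu):=(z_{i}^{-2}+\nu z_{i}^{2})_{i=1}^{k}$. Define
\begin{align*}
\Gamma^{+}(Z,\omega,t)&:=\min_{\nu\in N}\bigg\{\sum_{i=1}^{k}h(\nu)_{i}^{\uparrow}\sin^{2}\omega_{i}-\nu t\bigg\},\\
\Gamma^{-}(Z,\omega,t)&:=\max_{\nu\in N}\bigg\{\sum_{i=1}^{k}h(\nu)_{i}^{\downarrow}\sin^{2}\omega_{i}-\nu t\bigg\}.
\end{align*}
If $\omega$ has more than $k$ entries, only the first $k$ are used.

\begin{lemma}\label{lem:Gamma}
Let $M\in\mathbb{C}^{k\times k}$ be Hermitian with eigenvalues $\sin^{2}\omega_{i}$, and let $t=\tr(Z^{2}M)$. Then
\[
\big\{\tr(Z^{-2}W^{\ast}MW):\ W\in\mathscr{U}_{k},\ \tr(Z^{2}W^{\ast}MW)=t\big\}=\big[\Gamma^{-}(Z,\omega,t),\ \Gamma^{+}(Z,\omega,t)\big].
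\]
\end{lemma}

\begin{proof}
Let $\mathcal{P}$ be the convex hull of the permutations of $(\sin^{2}\omega_{i})_{i}$. By Lemma~\ref{lem:classical}(iv), the set on the left is the image of the nonempty polytope $\{x\in\mathcal{P}:\sum_{i}z_{i}^{2}x_{i}=t\}$ under $x\mapsto\sum_{i}z_{i}^{-2}x_{i}$. It is thus a compact interval. By linear programming duality, its right endpoint is $\min_{\nu\in\mathbb{R}}g(\nu)$, where
\[
g(\nu):=\max_{x\in\mathcal{P}}h(\nu)\cdot x-\nu t=\sum_{i=1}^{k}h(\nu)_{i}^{\uparrow}\sin^{2}\omega_{i}-\nu t.
\]
If $z_{i}\neq z_{j}$, then $h(\nu)_{i}=h(\nu)_{j}$ only for $\nu=(z_{i}z_{j})^{-2}$. Hence the continuous function $g$ is affine on each component of $\mathbb{R}\setminus N$. Being bounded below, it attains its minimum on $N$. The left endpoint is found in the same way, with maxima and minima exchanged.
\end{proof}

\section{Main results}\label{sec:main}

We begin with the exact relation between $\|E\|_{F}$ and $\|\Bd-\Ad\|_{F}$ for prescribed singular values. Let $L:=4\sum_{i=1}^{r}\xi_{i}$. Let $\Psi:[0,L]\to\mathbb{R}$ be the continuous, concave, piecewise linear function with $\Psi(0)=0$ whose consecutive slopes are
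\[
\rho_{r},\ \ldots,\ \rho_{1},\ -\rho_{1},\ \ldots,\ -\rho_{r}
\]
on intervals of the respective lengths
\[
2(\xi_{r}+\eta_{r}),\ \ldots,\ 2(\xi_{1}+\eta_{1}),\ 2(\xi_{1}-\eta_{1}),\ \ldots,\ 2(\xi_{r}-\eta_{r}).
\]
Intervals of length zero are omitted.

\begin{theorem}\label{thm:range}
Let $A\in\mathbb{C}^{m\times n}_{r}$, $B\in\mathbb{C}^{m\times n}_{s}$, $1\leq r\leq s$, and $E=B-A$. Then $t:=\nF{E}-\Delta$ lies in $[0,L]$, and
\begin{equation}\label{range}
\widehat{\Delta}+\Psi(L)-\Psi(L-t)\leq\nF{\Bd-\Ad}\leq\widehat{\Delta}+\Psi(t).
\end{equation}
Conversely, for every $t\in[0,L]$ and every number $D$ between these two bounds, there is a pair $(A',B')\in\mathscr{S}(A,B)$ with $\nF{B'-A'}=\Delta+t$ and $\nF{(B')^{\dagger}-(A')^{\dagger}}=D$.
\end{theorem}

\begin{proof}
Let $\bp_{i}:=(\xi_{i},1/\xi_{i})$ and $\bq_{i}:=(\eta_{i},1/\eta_{i})$, and consider the Minkowski sum
\[
K:=\sum_{i=1}^{r}\conv\{\pm\bp_{i},\pm\bq_{i}\}\subseteq\mathbb{R}^{2}.
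\]
The maximum of $(\lambda,\mu)\cdot\bz$ over $\bz\in K$ is $\sum_{i}w_{i}$. Since $G$ and $H$ are contractions, Lemma~\ref{lem:trace} gives $(\lambda,\mu)\cdot\bz(G,H)\leq\sum_{i}w_{i}$ for all $\lambda,\mu$. Hence $\bz(G,H)\in K$.

The $i$th summand of $K$ is the (possibly degenerate) parallelogram with vertex $\bp_{i}$ and edge vectors $-(\bp_{i}+\bq_{i})$ and $-(\bp_{i}-\bq_{i})$. Moreover,
\begin{equation}\label{edges}
\bp_{i}+\bq_{i}=(\xi_{i}+\eta_{i})(1,\rho_{i}),\qquad\bp_{i}-\bq_{i}=(\xi_{i}-\eta_{i})(1,-\rho_{i}).
\end{equation}
Therefore $(F,\widehat{F})-2K$ consists of the points
\begin{equation}\label{zono}
(\Delta,\widehat{\Delta})+\sum_{i=1}^{r}x_{i}(1,\rho_{i})+\sum_{i=1}^{r}y_{i}(1,-\rho_{i}),\qquad 0\leq x_{i}\leq2(\xi_{i}+\eta_{i}),\quad 0\leq y_{i}\leq2(\xi_{i}-\eta_{i}).
\end{equation}
Fix $t=\sum_{i}(x_{i}+y_{i})\in[0,L]$. The second coordinate of~\eqref{zono} is largest when the variables are raised to their upper limits in the order $x_{r},\ldots,x_{1},y_{1},\ldots,y_{r}$, and smallest when they are raised in the reverse order. So $(F,\widehat{F})-2K$ is exactly the region described by~\eqref{range}, and the first assertion follows from~\eqref{id1}.

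For the converse, we must realize every point of $K$. Let $B'$ be the $m\times n$ diagonal matrix with diagonal $\ts_{1},\ldots,\ts_{s},0,\ldots,0$. Given $X,Y\in\mathbb{C}^{s\times r}$ with orthonormal columns, let $A'$ be $X\Sigma Y^{\ast}$ padded with zeros to size $m\times n$. Then $(A',B')\in\mathscr{S}(A,B)$, and~\eqref{id1} holds for this pair with $\bz(X,Y)$ in place of $\bz(G,H)$. It thus suffices to write every point of $K$ as $\bz(X,Y)$.

If $d=0$, then $K=\{\sum_{i}\cos\omega_{i}\,\bp_{i}:\omega_{i}\in\mathbb{R}\}$, and we take $X=\diag(e^{\mathrm{i}\omega_{1}},\ldots,e^{\mathrm{i}\omega_{r}})$ and $Y=I$.

Let $d\geq1$. The two orders above show that the boundary of $K$ consists of the points
\begin{equation}\label{bdry}
\sum_{i<k}\bp_{i}+\kappa\bp_{k}+\delta(1-\kappa)\bq_{k}+\delta\sum_{i>k}\bq_{i}\qquad(1\leq k\leq r,\ 0\leq\kappa\leq1,\ \delta=\pm1)
\end{equation}
and their negatives. Since $K$ is compact and symmetric about the origin, every point of $K$ is $\cos\omega$ times a point~\eqref{bdry} for some $\omega$. Define the columns $\bu_{i}$ of $X$ and $\bv_{i}$ of $Y$ by
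\begin{align*}
&\bu_{i}=\be_{i},&&\bv_{i}=\be_{i}&&(i<k),\\
&\bu_{k}=\sqrt{\kappa}\,\be_{k}+\sqrt{1-\kappa}\,\be_{k+d},&&\bv_{k}=\sqrt{\kappa}\,\be_{k}+\delta\sqrt{1-\kappa}\,\be_{k+d},\\
&\bu_{i}=\be_{i+d},&&\bv_{i}=\delta\be_{i+d}&&(i>k).
\end{align*}
Both families are orthonormal. Since $\tr(\tS^{\pm1}X\Sigma^{\pm1}Y^{\ast})=\sum_{i}\sigma_{i}^{\pm1}\bv_{i}^{\ast}\tS^{\pm1}\bu_{i}$, the point $\bz(X,Y)$ equals~\eqref{bdry}. As $X$ and $Y$ are real, $\bz(e^{\mathrm{i}\omega}X,Y)=\cos\omega\,\bz(X,Y)$. This completes the proof.
\end{proof}

\begin{remark}
No bound that depends only on $\|E\|_{F}$ and the singular values, such as~\eqref{MZ1}, \eqref{MZ2}, or~\eqref{simple}, can be better than~\eqref{range}. Since all slopes of $\Psi$ lie in $[-\rho_{r},\rho_{r}]$, a convenient consequence is
\[
\Big|\nF{\Bd-\Ad}-\widehat{\Delta}\Big|\leq\frac{\nF{E}-\Delta}{\sigma_{r}^{2}\,\ts_{r}\,\ts_{s}}.
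\]
When a small perturbation raises the rank, $\ts_{r}$ is close to $\sigma_{r}$ and $\ts_{s}$ is small. The coefficient of $\nF{E}$ then grows only linearly in $\|\Bd\|_{2}$, while in the square of~\eqref{MZ1} it is $\|\Bd\|_{2}^{4}$.
\end{remark}

\begin{remark}
The second coordinate on $K$ ranges over $[-\sum_{i}1/\eta_{i},\sum_{i}1/\eta_{i}]$. Hence the optimal bounds in terms of the singular values alone are
\[
\sum_{i=1}^{d}\frac{1}{\ts_{i}^{2}}+\sum_{i=1}^{r}\Big(\frac{1}{\sigma_{i}}-\frac{1}{\ts_{i+d}}\Big)^{2}\leq\nF{\Bd-\Ad}\leq\sum_{i=1}^{d}\frac{1}{\ts_{i}^{2}}+\sum_{i=1}^{r}\Big(\frac{1}{\sigma_{i}}+\frac{1}{\ts_{i+d}}\Big)^{2}.
\]
For $r=s$ this is~\cite[Theorem~3.1]{Xu}. For $r\neq s$ it corrects that theorem, whose arXiv version pairs $\sigma_{i}$ with $\ts_{i}$. For instance, $A=\diag(0,\pm1)$ and $B=\diag(2,1)$ give the values $1/4$ and $17/4$, outside the interval $[5/4,13/4]$ stated there. The other theorems of~\cite{Xu} do not depend on that result.
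\end{remark}

We next prescribe the principal angles as well.

\begin{theorem}\label{thm:angles}
Let $A\in\mathbb{C}^{m\times n}_{r}$, $B\in\mathbb{C}^{m\times n}_{s}$, $1\leq r\leq s$, $E=B-A$, and $c_{i}:=\cos\theta_{i}\cos\varphi_{i}$.

{\rm (i)} For all $\lambda,\mu\in\mathbb{R}$, with $w_{i}$ given by~\eqref{w},
\begin{equation}\label{linear}
\lambda\nF{E}+\mu\nF{\Bd-\Ad}\leq\lambda F+\mu\widehat{F}+2\sum_{i=1}^{r}w_{i}^{\downarrow}c_{i}.
\end{equation}
For each $(\lambda,\mu)$, equality holds for some pair in $\mathscr{T}(A,B)$.

{\rm (ii)} The coefficients $\rho_{r}\xi_{i}-1/\xi_{i}$ are nonnegative, and
\begin{equation}\label{angles}
\nF{\Bd-\Ad}\leq\widehat{\Delta}+\rho_{r}\big(\nF{E}-\Delta\big)-2\sum_{i=1}^{r}\Big(\rho_{r}\xi_{i}-\frac{1}{\xi_{i}}\Big)(1-c_{i}).
\end{equation}
If $\nF{E}\leq\sigma_{r}^{2}+\ts_{r}^{2}$, in particular if $\min\{\|\Ad\|_{2},\|\Bd\|_{2}\}\|E\|_{F}\leq1$, then equality holds for some $(A',B')\in\mathscr{T}(A,B)$ with $\|B'-A'\|_{F}=\|E\|_{F}$.
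\end{theorem}

\begin{proof}
(i) By~\eqref{id1}, the left side of~\eqref{linear} equals $\lambda F+\mu\widehat{F}+2(\lambda,\mu)\cdot\bz(G,-H)$. Lemma~\ref{lem:trace} gives the inequality, and Lemmas~\ref{lem:trace} and~\ref{lem:real} together give its attainment.

(ii) Take $(\lambda,\mu)=(-\rho_{r},1)$. By~\eqref{which}, $w_{i}=f(\xi_{i})$. Since $\rho_{r}\xi_{i}^{2}\geq\rho_{i}\xi_{i}\eta_{i}=1$, we get $w_{i}=\rho_{r}\xi_{i}-1/\xi_{i}\geq0$, which is nonincreasing in $i$. As $\widehat{F}-\rho_{r}F=\widehat{\Delta}-\rho_{r}\Delta-2\sum_{i}w_{i}$, the inequality~\eqref{linear} becomes~\eqref{angles}.

Now let $\nF{E}\leq\sigma_{r}^{2}+\ts_{r}^{2}$, and put $\Delta_{c}:=F-2\sum_{i}\xi_{i}c_{i}$. Part~(i) with $(\lambda,\mu)=(-1,0)$ gives $\nF{E}\geq\Delta_{c}$. On the other hand,
\[
\Delta_{c}+2c_{r}(\xi_{r}+\eta_{r})\geq F-2\sum_{i<r}\xi_{i}\geq\sigma_{r}^{2}+\ts_{r}^{2}\geq\nF{E}.
\]
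Hence $\nF{E}=\Delta_{c}+2(1-\kappa)c_{r}(\xi_{r}+\eta_{r})$ for some $\kappa\in[0,1]$. If $d\geq1$, let
\[
\bu=\sqrt{\kappa}\,\be_{r}+\sqrt{1-\kappa}\,\be_{s},\qquad\bv=\sqrt{\kappa}\,\be_{r}-\sqrt{1-\kappa}\,\be_{s}.
\]
If $d=0$, let $\bu=e^{\mathrm{i}\omega}\be_{r}$ and $\bv=\be_{r}$, where $\cos\omega=2\kappa-1$. Define
\[
G'=(\be_{1},\ldots,\be_{r-1},\bu)\diag(\cos\theta_{i})_{i=1}^{r},\qquad H'=(\be_{1},\ldots,\be_{r-1},\bv)\diag(\cos\varphi_{i})_{i=1}^{r}.
\]
In both cases,
\[
\bz(G',H')=\sum_{i=1}^{r}c_{i}\bp_{i}-(1-\kappa)c_{r}(\bp_{r}+\bq_{r}).
\]
Let $(A',B')\in\mathscr{T}(A,B)$ be the pair supplied by Lemma~\ref{lem:real}. By~\eqref{id1}, $\nF{B'-A'}=\nF{E}$. By~\eqref{edges}, the vector $\bp_{r}+\bq_{r}$ is orthogonal to $(-\rho_{r},1)$, so $-(-\rho_{r},1)\cdot\bz(G',H')=\sum_{i}w_{i}c_{i}$. Thus this pair gives equality in~\eqref{linear}, and hence in~\eqref{angles}.
\end{proof}

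\begin{remark}
Part~(i) determines the convex hull of the values of $\big(\nF{E},\nF{\Bd-\Ad}\big)$ on $\mathscr{T}(A,B)$. We do not claim that these values fill the hull. If $\nF{E}>\sigma_{r}^{2}+\ts_{r}^{2}$, then~\eqref{angles} remains valid, but we do not claim that it is optimal.
\end{remark}

Unlike~\eqref{Xu}, the bounds above do not involve products such as $\Bd E\Ad$. The next theorem keeps the form of~\eqref{Xu} and improves it directly.

\begin{theorem}\label{thm:Xu}
Let $A\in\mathbb{C}^{m\times n}_{r}$, $B\in\mathbb{C}^{m\times n}_{s}$, $1\leq r\leq s$, and $E=B-A$. Define
\begin{align*}
\Gamma_{1}^{\pm}&:=\Gamma^{\pm}\big(\tS,\theta,\nF{(I-A\Ad)E}\big)+\Gamma^{\pm}\big(\Sigma,\varphi,\nF{E(I-\Bd B)}\big),\\
\Gamma_{2}^{\pm}&:=\Gamma^{\pm}\big(\tS,\varphi,\nF{E(I-\Ad A)}\big)+\Gamma^{\pm}\big(\Sigma,\theta,\nF{(I-B\Bd)E}\big).
\end{align*}
Then
\begin{subequations}\label{new}
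\begin{align}
\Gamma_{1}^{-}&\leq\nF{\Bd-\Ad}-\nF{\Bd E\Ad}\leq\Gamma_{1}^{+},\label{new1}\\
\Gamma_{2}^{-}&\leq\nF{\Bd-\Ad}-\nF{\Ad E\Bd}\leq\Gamma_{2}^{+}.\label{new2}
\end{align}
\end{subequations}
For each $j\in\{1,2\}$, the corresponding difference takes every value in $[\Gamma_{j}^{-},\Gamma_{j}^{+}]$ on the pairs in $\mathscr{T}(A,B)$ for which the two norms defining $\Gamma_{j}^{\pm}$ are unchanged.
\end{theorem}

\begin{proof}
The eigenvalues of $I-GG^{\ast}$ are $\sin^{2}\theta_{1},\ldots,\sin^{2}\theta_{s}$, and those of $I-H^{\ast}H$ are $\sin^{2}\varphi_{1},\ldots,\sin^{2}\varphi_{r}$. Applying Lemma~\ref{lem:Gamma} to the two traces in~\eqref{id2}, and using~\eqref{id3} and~\eqref{id4}, we obtain~\eqref{new1}.

By Lemma~\ref{lem:real}, for any $W_{1}\in\mathscr{U}_{s}$ and $W_{2}\in\mathscr{U}_{r}$ we may replace $(G,H)$ by $(W_{1}^{\ast}G,HW_{2})$ without leaving $\mathscr{T}(A,B)$. This conjugates $I-GG^{\ast}$ by $W_{1}$ and $I-H^{\ast}H$ by $W_{2}$. By Lemma~\ref{lem:Gamma}, the two traces in~\eqref{id2} therefore fill their intervals independently while the two norms stay fixed. This proves the last assertion for $j=1$.

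The case $j=2$ is the case $j=1$ for the pair $(A^{\ast},B^{\ast})$.
\end{proof}

The following corollary compares~\eqref{new} with~\eqref{Xu}. It also gives an improvement that needs neither the principal angles nor the interior singular values. Define
\begin{align*}
\zeta_{1}&:=\frac{\nS{\Bd}\nF{(I-A\Ad)E}-\nF{(I-A\Ad)E\Bd}}{\nS{B}}\\
&\qquad+\frac{\nS{\Ad}\nF{E(I-\Bd B)}-\nF{\Ad E(I-\Bd B)}}{\nS{A}},
\end{align*}
and let $\zeta_{2}$ be the same expression for the pair $(A^{\ast},B^{\ast})$. Note that $\alpha_{2}$ is obtained from $\alpha_{1}$ in the same way.

\begin{corollary}\label{cor:Xu}
Under the assumptions of Theorem~{\rm\ref{thm:Xu}}, we have $\Gamma_{j}^{+}\leq\alpha_{j}-\zeta_{j}\leq\alpha_{j}$ for $j=1,2$. Consequently,
\begin{equation}\label{norms}
\nF{\Bd-\Ad}\leq\min\big\{\alpha_{1}-\zeta_{1}+\nF{\Bd E\Ad},\ \alpha_{2}-\zeta_{2}+\nF{\Ad E\Bd}\big\}.
\end{equation}
This bound is strictly smaller than the one in~\eqref{Xu}, unless~\eqref{Xu} is an equality. Equality holds in~\eqref{norms} if each of $A$ and $B$ has at most two distinct positive singular values.
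\end{corollary}

\begin{proof}
It suffices to treat $j=1$. In the definition of $\Gamma^{+}$, choose $\nu=(z_{1}z_{k})^{-2}$, as in the usual proof of the Kantorovich inequality. Since
\[
z_{1}^{-2}+z_{k}^{-2}-h(\nu)_{i}=(z_{k}^{-2}-z_{i}^{-2})(1-z_{i}^{2}/z_{1}^{2})\geq0,
\]
we have, with $M$ and $t$ as in Lemma~\ref{lem:Gamma},
\[
\Gamma^{+}(Z,\omega,t)\leq z_{k}^{-2}\tr M-z_{1}^{-2}\big(z_{k}^{-2}t-\tr M\big).
\]
Applying this to $(Z,M)=(\tS,I-GG^{\ast})$ and $(\Sigma,I-H^{\ast}H)$, and using~\eqref{id3} and~\eqref{id4}, we get $\Gamma_{1}^{+}\leq\alpha_{1}-\zeta_{1}$.

Next, put $x_{i}:=(\ts_{s}^{-2}-\ts_{i}^{-2})(I-GG^{\ast})_{ii}\geq0$ and $y_{i}:=(\sigma_{r}^{-2}-\sigma_{i}^{-2})(I-H^{\ast}H)_{ii}\geq0$. By Lemma~\ref{lem:id},
\[
\alpha_{1}+\nF{\Bd E\Ad}-\nF{\Bd-\Ad}=\sum_{i=1}^{s}x_{i}+\sum_{i=1}^{r}y_{i},\qquad
\zeta_{1}=\sum_{i=1}^{s}\frac{\ts_{i}^{2}}{\ts_{1}^{2}}x_{i}+\sum_{i=1}^{r}\frac{\sigma_{i}^{2}}{\sigma_{1}^{2}}y_{i}.
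\]
Both expressions are nonnegative, and they vanish together. So if~\eqref{Xu} is strict, then $\zeta_{1}>0$, and likewise $\zeta_{2}>0$. Finally, suppose that each matrix has at most two distinct positive singular values. Then $x_{i}\neq0$ forces $\ts_{i}=\ts_{1}$, and $y_{i}\neq0$ forces $\sigma_{i}=\sigma_{1}$. The two expressions then coincide, which gives equality in~\eqref{norms}.
\end{proof}

Our last theorem removes the hypothesis $s=r$ from~\eqref{MZ2} and from the second part of~\cite[Theorem~3.3]{Xu}. The quantities $\varepsilon_{1}$ and $\varepsilon_{2}$ are those of~\cite{Xu}, and the proof adapts the argument given there.

\begin{theorem}\label{thm:rank}
Let $A\in\mathbb{C}^{m\times n}_{r}$ and $B=A+E\in\mathbb{C}^{m\times n}_{s}$ with arbitrary $r,s\geq1$. Write $a=\|\Ad\|_{2}$, $b=\|\Bd\|_{2}$, and
\begin{align*}
\varepsilon_{1}&:=a^{2}b^{2}\nF{E}-\max\big\{b^{2}\nF{B\Bd E\Ad},\ a^{2}\nF{\Bd E\Ad A}\big\},\\
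\varepsilon_{2}&:=a^{2}b^{2}\nF{E}-\max\big\{a^{2}\nF{A\Ad E\Bd},\ b^{2}\nF{\Ad E\Bd B}\big\}.
\end{align*}
Then
\begin{equation}\label{rank}
\nF{\Bd-\Ad}\leq\min\big\{\varepsilon_{1}+\nF{\Bd E\Ad},\ \varepsilon_{2}+\nF{\Ad E\Bd}\big\}+(s-r)(b^{2}-a^{2}).
\end{equation}
In particular, \eqref{simple} holds. It is an equality whenever $A$ and $B$ are scalar multiples of partial isometries.
\end{theorem}

\begin{proof}
The three terms in $E=B\Bd E\Ad A+B(I-\Ad A)-(I-B\Bd)A$ are mutually orthogonal in the Frobenius inner product. Hence (cf.~\cite[(3.46)]{XuProj})
\begin{equation}\label{split}
\begin{split}
\nF{E}-\nF{B\Bd E\Ad A}&=\tr\big(\tS^{2}(I-HH^{\ast})\big)+\tr\big(\Sigma^{2}(I-G^{\ast}G)\big)\\
&\geq\frac{s-\nF{H}}{b^{2}}+\frac{r-\nF{G}}{a^{2}}.
\end{split}
\end{equation}
The maximum in $\varepsilon_{1}$ lies between $\nF{\Bd E\Ad}$ and $a^{2}b^{2}\nF{B\Bd E\Ad A}$. The upper estimate and~\eqref{split} give
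\begin{align*}
\varepsilon_{1}+(s-r)(b^{2}-a^{2})&\geq a^{2}\big(s-\nF{H}\big)+b^{2}\big(r-\nF{G}\big)+(s-r)(b^{2}-a^{2})\\
&=a^{2}\big(r-\nF{H}\big)+b^{2}\big(s-\nF{G}\big).
\end{align*}
The last expression is at least the right side of~\eqref{id2}. This proves the first bound in~\eqref{rank}. The second follows by exchanging $A$ and $B$, which leaves $(s-r)(b^{2}-a^{2})$ unchanged. The lower estimate for the maximum gives $\varepsilon_{1}+\nF{\Bd E\Ad}\leq a^{2}b^{2}\nF{E}$, and hence~\eqref{simple}.

If $\Sigma=a^{-1}I$ and $\tS=b^{-1}I$, then~\eqref{id1} yields
\[
\nF{\Bd-\Ad}-a^{2}b^{2}\nF{E}=(ra^{2}+sb^{2})-(rb^{2}+sa^{2})=(s-r)(b^{2}-a^{2}).\qedhere
\]
\end{proof}

\begin{remark}
The bound~\eqref{simple} uses only three norms and the ranks, yet it never exceeds~\eqref{Li}. To see this, assume by symmetry that $b\geq a$, with $r$ and $s$ arbitrary. The right side of~\eqref{Li} minus that of~\eqref{simple} equals
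\[
(b^{2}-a^{2})\bigg(b^{2}\nF{E}-\frac{\nF{\Bd E\Ad}+\nF{\Ad E\Bd}}{2a^{2}}-(s-r)\bigg).
\]
Since $\nF{H}\leq r$ and $\nF{G}\leq r$, \eqref{split} gives $b^{2}\nF{E}\geq a^{-2}\nF{\Bd E\Ad}+s-r$. The same argument for $(A^{\ast},B^{\ast})$ gives this inequality with $\Ad E\Bd$ in place of $\Bd E\Ad$. Averaging the two shows that the difference is nonnegative.
\end{remark}

\begin{remark}
In the example~\eqref{Ex1}, Corollary~\ref{cor:Xu} shows that~\eqref{new} and~\eqref{norms} both return the exact value. For an example in which the rank changes, let $n\geq3$, $0<\tau<1$, and
\begin{equation}\label{Ex2}
A=\diag(1,0,\ldots,0)\in\mathbb{C}^{n\times n},\qquad B=\diag(1,\tau,\ldots,\tau,\tau^{2})\in\mathbb{C}^{n\times n}.
\end{equation}
Then $\nF{\Bd-\Ad}=\tau^{-4}+(n-2)\tau^{-2}$, and the bounds are as shown in Table~\ref{tab}. As $\tau\to0$, the estimate~\eqref{Xu} is too large by a factor tending to $n-1$, whereas Theorems~\ref{thm:range}--\ref{thm:Xu} are exact. Theorems~\ref{thm:range} and~\ref{thm:angles} use different data from~\eqref{Xu}, and they are not always smaller: for~\eqref{Ex1} with small $\omega$, both give $\tau^{-4}\nF{E}$. The upper bounds of Theorem~\ref{thm:Xu} and Corollary~\ref{cor:Xu} never exceed the one in~\eqref{Xu}.
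\end{remark}

\begin{table}[h]
\centering
\begin{tabular}{@{}ll@{}}
\toprule
Estimate & Upper bound for $\nF{\Bd-\Ad}$\\
\midrule
\eqref{MZ1}, \eqref{Li} & $(n-2)\tau^{-6}+\tau^{-4}$\\
\eqref{simple} & $(n-1)\tau^{-4}+(n-2)(\tau^{-2}-1)$\\
\eqref{Xu} & $(n-1)\tau^{-4}$\\
\eqref{norms} & $(n-1)\tau^{-4}-(n-2)(\tau^{-2}-1)$\\
\eqref{range}, \eqref{angles}, \eqref{new} & $\tau^{-4}+(n-2)\tau^{-2}$\\
\bottomrule
\end{tabular}
\caption{\small Comparison of the bounds for the matrices~\eqref{Ex2}.}
\label{tab}
\end{table}

\begin{thebibliography}{99}

\bibitem{ACP} F.~Andersson, M.~Carlsson, and K.-M.~Perfekt. Operator-Lipschitz estimates for the singular value functional calculus. arXiv:1503.05023, 2015.

\bibitem{Bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, New York, 1997.

\bibitem{CMS} C.~Conde, M.~S.~Moslehian, and A.~Seddik. Operator inequalities related to the Corach--Porta--Recht inequality. arXiv:1109.1778, 2011.

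\bibitem{Li} W.~Li, Y.~Chen, S.~Vong, and Q.~Luo. Some refined bounds for the perturbation of the orthogonal projection and the generalized inverse. \emph{Numer. Algorithms}, 79:657--677, 2018.

\bibitem{MOA} A.~W.~Marshall, I.~Olkin, and B.~C.~Arnold. \emph{Inequalities: Theory of Majorization and Its Applications}. Springer, New York, second edition, 2011.

\bibitem{MSZ} P.~Massey, D.~Stojanoff, and S.~Z\'arate. Norm inequalities for the spectral spread of Hermitian operators. arXiv:2106.09092, 2021.

\bibitem{Meng} L.~Meng and B.~Zheng. The optimal perturbation bounds of the Moore--Penrose inverse under the Frobenius norm. \emph{Linear Algebra Appl.}, 432:956--963, 2010.

\bibitem{Penrose} R.~Penrose. A generalized inverse for matrices. \emph{Proc. Cambridge Philos. Soc.}, 51:406--413, 1955.

\bibitem{Wedin} P.-\AA.~Wedin. Perturbation theory for pseudo-inverses. \emph{BIT}, 13:217--232, 1973.

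\bibitem{XuProj} X.~Xu. On the perturbation of an $L^{2}$-orthogonal projection. arXiv:1809.00200, 2018.

\bibitem{Xu} X.~Xu. On the perturbation of the Moore--Penrose inverse of a matrix. arXiv:1809.00203, 2018.

\bibitem{XZ} Z.~Xu and T.~Zhang. Sharp Frobenius-norm perturbation bounds for subunitary and positive polar factors. arXiv:2507.14940, 2025.

\end{thebibliography}

\end{document}
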